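# On the Double Robustness of Actor-Critic: A Case for the Misspecified Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for actor-critic on the linear quadratic regulator (LQR) rely on the action-value function being exactly quadratic. We ask what the same algorithm does when the system is only approximately an LQR. Suppose the transition kernel is within $\delta$ of a linear-Gaussian kernel and the cost is within $\delta_c$ of a quadratic, with no continuity assumed. The quadratic critic then makes an error of order $\delta+\delta_c$. We prove that the resulting error in the policy gradient is only $O(\delta(\delta+\delta_c))$. Consequently, for small perturbations, natural actor-critic converges at a linear rate to within $O(\delta^2(\delta+\delta_c)^2)$ of the best linear policy, and this order is tight. For a weakly nonlinear system with quadratic cost, actor-critic thus loses $O(\delta^4)$, whereas least-squares identification followed by the Riccati equation can lose $\Omega(\delta^2)$.

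## 1 Introduction

Yang, Chen, Hong and Wang (2019) proved that natural actor-critic solves the ergodic LQR at a linear rate. Their critic fits a quadratic function by one-step temporal difference (TD) learning, and their actor reads the natural gradient off its coefficients. Later work reduced the sample complexity to $\tilde O(1/\epsilon)$ (Ju et al., 2022; Zhou and Lu, 2023) and treated single-sample updates (Chen et al., 2024). In all these results the critic's function class contains the true action-value function. A small amount of friction in the plant, or a small nonquadratic term in the cost, destroys this property.

This paper determines how much the unchanged algorithm then loses. The usual reasoning is that a model error of size $\delta$ causes a critic error of size $\delta$, hence a gradient bias of size $\delta$ and an excess cost of size $\delta^2$. We show that the first-order bias cancels. The quadratic features were chosen to represent the value function, but they also represent the score of the Gaussian stationary distribution. The bias is a product of the errors in these two representations.

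In particular, the gradient is exact for nonquadratic costs whenever the dynamics are linear-Gaussian. When the dynamics are perturbed as well, we prove global convergence along a single trajectory, up to a fourth-order term that cannot be improved. We also show that neither certainty equivalence nor the off-policy version of the algorithm has this robustness.

Two lines of work are closely related.

(i) For general actor-critic methods with fixed features, existing analyses bound the gradient bias by the first power of the critic's approximation error (Ollivier, 2018; Wu et al., 2020; Olshevsky and Gharesifard, 2023). Here such a bound would give an excess cost of order $(\delta+\delta_c)^2$ at best. Compatible features remove the bias when combined with long returns or traces (Sutton et al., 2000; Konda and Tsitsiklis, 2003; Wang et al., 2024), whereas we keep the one-step critic.

Our argument uses the backward recursion for the stationary score due to Morimura et al. (2010). Comte et al. (2023) use a known exponential-family score in place of a critic. Products of errors are familiar from Galerkin methods (Giles and Süli, 2002) and from linear estimation of a policy's value (Miyaguchi, 2021). They also appear in doubly robust gradient estimators built from separately learned nuisance functions (Kallus and Uehara, 2020). What we add is that the standard LQR critic already has this structure for the gradient, together with the sharp consequence for the learned controller.

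(ii) On exact LQR, model-based methods can be more sample efficient than model-free ones (Tu and Recht, 2019). We obtain a separation in the opposite direction under misspecification. For smooth, nearly linear systems, Qu et al. (2020) and Han et al. (2023) extend the policy gradient analysis of Fazel et al. (2018). Their methods have no critic, so the bias studied here does not arise. Gözel (2026) exhibits a large bias of the quadratic critic under partial observation. We assume throughout that the state is observed.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mu[f]=\int f\,d\mu$. Let $\langle z\rangle=1+|z|$ and $[f]_p=\sup_z|f(z)|/\langle z\rangle^p$. The map $\operatorname{svec}$ is the isometric vectorization of symmetric matrices. Operators act entrywise on matrix-valued functions.

## 2 Background

### 2.1 Linear Quadratic Regulator

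Let $z=(x,u)\in\mathbb R^{d+k}$ be the state-action pair and $M=(A\;\;B)$. The *nominal* model has kernel and cost
$$P^\circ(\cdot\mid z)=N(Mz,\Psi),\qquad c^\circ(z)=x^\top Qx+u^\top Ru,\qquad Q,R,\Psi\succ0 .$$
A superscript $\circ$ always refers to this model. The policy $\pi_K$ plays $u=-Kx+\sigma\eta$, where $\eta\sim N(0,I_k)$ and $\sigma>0$ is fixed. We call $K$ *stable* if $A_K=A-BK$ has spectral radius below one.

For stable $K$, put $\Psi_\sigma=\Psi+\sigma^2BB^\top$ and define
$$\Sigma_K^\circ=\Psi_\sigma+A_K\Sigma_K^\circ A_K^\top,\qquad X_K=Q+K^\top RK+A_K^\top X_KA_K .$$
By Proposition 3.1 of Yang et al. (2019), the action-value function is $z^\top\Theta_K^\circ z$ plus a constant, and the ergodic cost satisfies $\nabla J^\circ(K)=2E_K^\circ\Sigma_K^\circ$, where
$$\Theta_K^\circ=\operatorname{diag}(Q,R)+M^\top X_KM,\qquad E_K^\circ=(R+B^\top X_KB)K-B^\top X_KA .$$
The sublevel sets of $J^\circ$ are compact sets of stable gains (see Lemma 2.1 of Ju et al., 2022).

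The nominal state-action chain is $z_{t+1}=L_Kz_t+N(0,W_K)$, with
$$L_K=\begin{pmatrix}I\\-K\end{pmatrix}M,\qquad W_K=\begin{pmatrix}\Psi&-\Psi K^\top\\-K\Psi&K\Psi K^\top+\sigma^2I\end{pmatrix}\succ0 .$$
Its stationary law $\mu_K^\circ$ is a nondegenerate centered Gaussian.

### 2.2 Misspecification

The learner interacts with a Markov kernel $P$ and a measurable cost $c$. It knows neither these nor the nominal model. Let $D_2(\nu\|\nu')=\log\int(d\nu/d\nu')^2d\nu'$ denote the Rényi divergence of order two.

**Assumption 2.1.** For every $z$,
$$D_2\big(P(\cdot\mid z)\,\|\,P^\circ(\cdot\mid z)\big)\le\delta^2\langle z\rangle^2,\qquad |c(z)-c^\circ(z)|\le\delta_c\langle z\rangle^2 .$$
We write $\bar\delta=\delta+\delta_c$.

The assumption covers $x_{t+1}=Ax_t+Bu_t+g(z_t)+N(0,\Psi)$ for every measurable $g$ with $|\Psi^{-1/2}g(z)|\le\delta\langle z\rangle$. Dry friction, dead zones and quantized inputs are of this form. It also covers state-dependent or non-Gaussian noise within $\chi^2$-divergence $\delta^2$ of $N(0,\Psi)$.

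For a fixed initial state $x_0$, define
$$J(K)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_{\pi_K}[c(z_t)],\qquad J^*=\inf_{K\in\mathbb R^{k\times d}}J(K).$$
Thus the benchmark is the best policy $\pi_K$ *for the true system*.

## 3 Actor-Critic Algorithm for Misspecified LQR

Fix a compact set $\mathcal K$ of stable gains. The constants $C$, $\delta_0$ and those in $O(\cdot)$ depend only on the nominal model, $\sigma$ and $\mathcal K$. They may change from line to line, but never depend on $P$, $c$ or $K\in\mathcal K$.

### 3.1 Policy Gradient Theorem

Let $\mathcal P_Kf(z)=\mathbb E_{\pi_K}[f(z_1)\mid z_0=z]$, and let $\phi(z)=\operatorname{svec}(zz^\top)$ be the feature map.

**Lemma 3.1.** There exist $\delta_0\in(0,1]$ and $\varrho<1$ such that the following hold for $\delta\le\delta_0$, $K\in\mathcal K$ and $p\in\{1,\dots,8\}$.

- (a) $\mathbb E[|z_t|^8\mid z_0]^{1/8}\le C\varrho^t|z_0|+C$.
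- (b) There is a unique stationary law $\mu_K$. It satisfies $\mu_K[\langle z\rangle^8]\le C$ and $[\mathcal P_K^tf-\mu_K[f]]_p\le C\varrho^t[f]_p$.
- (c) $[(\mathcal P_K-\mathcal P_K^\circ)f]_{p+1}\le C\delta[f]_p$ and $|\mu_K[f]-\mu_K^\circ[f]|\le C\delta[f]_7$.
- (d) The matrices $\Sigma_K=\mu_K[xx^\top]$ and $\Xi_K=\mu_K[\phi(\phi-\mathcal P_K\phi)^\top]$ satisfy $\Sigma_K\succeq\Psi/2$ and $\|\Xi_K^{-1}\|\le C$.

*Proof.* See §A.1. ∎

From now on $\delta\le\delta_0$. Then $J(K)=\mu_K[c]$, and the action-value function is $Q_K=\sum_{t\ge0}(\mathcal P_K^tc-J(K))$.

For a symmetric matrix $\Theta$ with quadratic form $q(z)=z^\top\Theta z$, define the Bellman residual and the value error by
$$r_\Theta=c-J(K)+\mathcal P_Kq-q,\qquad e_\Theta=Q_K-q+\mu_K[q].$$
Stationarity and telescoping give
$$\mu_K[r_\Theta]=0,\qquad e_\Theta=\sum_{t\ge0}\mathcal P_K^tr_\Theta,\qquad e_\Theta-\mathcal P_Ke_\Theta=r_\Theta. \tag{3.1}$$
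We write $r^\circ,e^\circ$ for these functions when $\Theta=\Theta_K^\circ$. They measure how well the nominal critic fits the true system. The policy score is $\psi_K(z)=-\sigma^{-2}(u+Kx)x^\top$.

**Proposition 3.2.** For $K\in\mathcal K$ and every symmetric $\Theta$,
$$|J(K)-J^\circ(K)|+[r^\circ]_3+[e^\circ]_3\le C\bar\delta, \tag{3.2}$$
$$\nabla J(K)=\mu_K[\psi_KQ_K]=2(\Theta^{22}K-\Theta^{21})\Sigma_K+\mu_K[\psi_Ke_\Theta]. \tag{3.3}$$
Moreover, if $K'=K+\Delta\in\mathcal K$, then
$$J(K')-J(K)=\operatorname{tr}[\Delta^\top\nabla J(K)]+\operatorname{tr}[\Delta^\top(R+B^\top X_KB)\Delta\Sigma_{K'}]+O\big((\|E_K^\circ\|+\bar\delta)\|\Delta\|^2\big). \tag{3.4}$$

*Proof.* See §A.2. ∎

### 3.2 Natural Actor-Critic Algorithm

After eliminating the average cost, the critic equation of Yang et al. (2019) reads
$$\Xi_K\operatorname{svec}(\Theta)=\mu_K[(c-J(K))\phi]. \tag{3.5}$$
Let $\Theta_K$ be its solution and put $E_K=\Theta_K^{22}K-\Theta_K^{21}$. We write $r,e$ for $r_\Theta,e_\Theta$ at $\Theta=\Theta_K$. If $\mathcal V$ denotes the span of the constants and the entries of $\phi$, then (3.5) says that
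$$\mu_K[v\,r]=0\qquad\text{for all }v\in\mathcal V. \tag{3.6}$$

**Algorithm 1** (Yang et al., 2019). Given a stable $K_0$ and a stepsize $\gamma$, repeat for $j=0,\dots,N-1$:

1. *Critic.* Compute an estimate $\hat\Theta_j$ of the solution of (3.5) at $K=K_j$.
2. *Actor.* Set $K_{j+1}=K_j-\gamma(\hat\Theta_j^{22}K_j-\hat\Theta_j^{21})$.

Any solver of (3.5) may be used, including gradient TD. For the sample complexity we use least-squares TD (LSTD). From the current state, follow $\pi_{K_j}$ to obtain $z_0,\dots,z_T$, and solve
$$\sum_{t<T}\phi(z_t)[\phi(z_t)-\phi(z_{t+1})]^\top\operatorname{svec}(\hat\Theta_j)=\sum_{t<T}[c(z_t)-\hat J]\phi(z_t),\qquad \hat J=\frac1T\sum_{t<T}c(z_t).$$
Set $\hat\Theta_j=0$ if this system is singular. The next iteration continues from the state following $z_T$, so there are no resets.

### 3.3 A Compatibility Condition for the One-Step Critic

The classical compatibility condition asks that the features contain the score of the policy. For a one-step critic, the relevant object is the score of the stationary law. Let $\mathcal P_K^*$ be the adjoint of $\mathcal P_K$ in $L^2(\mu_K)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$.

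**Proposition 3.3.** The series $s_K=\sum_{t\ge0}(\mathcal P_K^*)^t\psi_K$ converges in $L^2(\mu_K)$, and $\nabla J(K)=\mu_K[s_Kc]$. Furthermore,
$$\nabla J(K)-2E_K\Sigma_K=\mu_K[(s_K-\Pi s_K)\,r].$$
The left side vanishes for every bounded cost if and only if all entries of $s_K$ lie in $\mathcal V$.

*Proof.* See §A.3. ∎

The gradient is therefore exact if the features represent *either* $Q_K$ *or* $s_K$. In LQR they represent both.

## 4 Theoretical Results

We first quantify the bias of the critic.

**Theorem 4.1 (Policy evaluation).** Under Assumption 2.1 with $\delta\le\delta_0$ and arbitrary $\delta_c$, every $K\in\mathcal K$ satisfies
$$\|\nabla J(K)-2E_K\Sigma_K\|\le C\,\delta\,(\delta+\delta_c).$$

*Proof.* See §5.1. ∎

When $\delta=0$, the quadratic critic gives the exact natural gradient for every measurable cost of at most quadratic growth, however poorly it fits $Q_K$. One example is the indicator of leaving a safe region.

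**Theorem 4.2 (Global convergence of actor-critic).** Let $K_0$ be stable. There are positive constants $\delta_0,\gamma_0,C_1,C_2$, depending only on the nominal model, $\sigma$, $K_0$ and $x_0$, with the following property. Suppose Assumption 2.1 holds with $\delta+\delta_c\le\delta_0$. Let $0<\gamma\le\gamma_0$, $\epsilon,\zeta\in(0,1)$ and $N\ge C_1\gamma^{-1}\log(2/\epsilon)$.

(i) If $\|\hat\Theta_j-\Theta_{K_j}\|^2\le\epsilon/C_1$ in every iteration, then all iterates are stable and
$$J(K_N)-J^*\le\epsilon+C_1\,\delta^2(\delta+\delta_c)^2 .$$

(ii) LSTD with $T\ge C_2N/(\epsilon\zeta)$ satisfies the hypothesis of (i) with probability at least $1-\zeta$.

*Proof sketch.* Every gain with moderate true cost lies in a fixed compact set, on which $J$ is gradient dominated. An error in the update direction then enters the final cost through its square, and Theorem 4.1 bounds this error. See §5.2. ∎

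At fixed confidence, the total trajectory length is $O(\epsilon^{-1}\log^2(1/\epsilon))$. This matches, up to logarithms, the dependence on $\epsilon$ obtained for exact LQR by Ju et al. (2022). We have not optimized the dependence on $\zeta$ or on the problem constants.

For the last result, *certainty equivalence* means the following iteration. Regress $x_{t+1}$ linearly on $z_t$ under the stationary law of the current policy. Then switch to the LQR gain of the fitted matrices, using the true $Q$ and $R$.

**Theorem 4.3 (Lower bounds).** Each of the following holds for a family of scalar systems satisfying Assumption 2.1, with a fixed nominal model and all sufficiently small perturbation sizes.

(i) Algorithm 1 with $\hat\Theta_j=\Theta_{K_j}$ has a fixed point $K$ with $J(K)-J^*\ge\delta^2(\delta+\delta_c)^2/C$.

(ii) The cost is quadratic, the noise is Gaussian, and the drift has a smooth nonlinearity in the state. From the second iterate on, certainty equivalence has $J(K)-J^*\ge\delta^2/C$.

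(iii) The dynamics are linear-Gaussian. The off-policy algorithm of Yang et al. (2019, §3.3), with its critic equation solved exactly, converges to a gain with $J(K)-J^*\ge\delta_c^2/C$.

*Proof.* See §5.3. ∎

Part (i) shows that Theorem 4.2 is sharp in both parameters. On the systems in (ii) and (iii), the limiting excess cost of Algorithm 1 is $O(\delta^4)$ and zero, respectively.

## 5 Proofs of the Main Results

We drop the subscript $K$ when the gain is fixed.

### 5.1 Proof of Theorem 4.1

The proof has three steps. We bound the critic's error, derive an identity for the nominal score, and use it to cancel the leading term of the bias.

**Step 1.** Equation (3.5) gives $\Xi\operatorname{svec}(\Theta_K-\Theta_K^\circ)=\mu[\phi r^\circ]$. By Lemma 3.1(b), (d) and (3.2), we have $\|\Theta_K-\Theta_K^\circ\|\le C\bar\delta$. Since $e-e^\circ$ is the centered quadratic form of $\Theta_K^\circ-\Theta_K$,
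$$[e]_3\le C\bar\delta. \tag{5.1}$$
By (3.3), the bias equals $\mu[\psi e]$.

**Step 2.** Let $s^\circ$ be the gradient in $K$ of the log-density of $\mu_K^\circ$. This law is a centered Gaussian whose covariance is positive definite and smooth in $K$. Hence the entries of $s^\circ$ lie in $\mathcal V$, and $[s^\circ]_2\le C$.

Let $f$ be a fixed measurable function of polynomial growth. Only the next action in $\mathcal P_K^\circ f$ depends on $K$, so $\nabla_K\mathcal P_K^\circ f=\mathcal P_K^\circ(\psi_Kf)$. Differentiating $\mu_K^\circ[f-\mathcal P_K^\circ f]=0$ under the Gaussian integrals gives
$$\mu^\circ[s^\circ(f-\mathcal P^\circ f)]=\mu^\circ[\psi f]. \tag{5.2}$$

**Step 3.** Put $F=\psi e-s^\circ(e-\mathcal P^\circ e)$. By (5.2) with $f=e$, we have $\mu^\circ[F]=0$. The entries of $s^\circ$ are also admissible in (3.6), so under the *true* stationary law,
$$\mu[s^\circ(e-\mathcal Pe)]=\mu[s^\circ r]=0 .$$
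Subtracting these two zero terms from the bias yields
$$\mu[\psi e]=(\mu-\mu^\circ)[F]+\mu[s^\circ(\mathcal P-\mathcal P^\circ)e].$$
By (5.1) and Lemma 3.1, we have $[F]_5\le C\bar\delta$ and $[s^\circ(\mathcal P-\mathcal P^\circ)e]_6\le C\delta\bar\delta$. Lemma 3.1(c) bounds the first term by $C\delta\bar\delta$, and Lemma 3.1(b) does the same for the second. ∎

### 5.2 Proof of Theorem 4.2

We first locate the low-cost gains and establish gradient domination. We then analyze the actor and the sampling error. Set
$$a=J^\circ(K_0)+2,\qquad \mathcal S=\{K\in\mathbb R^{k\times d}:J(K)\le a\},\qquad \mathcal K=\{K\text{ stable}:J^\circ(K)\le4a+5\}.$$

**Step 1.** We claim that every $K\in\mathcal S$ is stable with $J^\circ(K)\le4a+4$.

For small $\delta_c$ we have $c\ge c^\circ/2-1$. Hence $S_T=T^{-1}\sum_{t<T}\mathbb E[z_tz_t^\top]$ satisfies $\limsup_T\operatorname{tr}S_T\le C$, uniformly over $K\in\mathcal S$. Choose a subsequence along which $\mathbb E|x_T|^2$ is bounded and $S_T\to S$. Let $\Sigma$ be the state block of $S$.

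Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance between a law and $N(0,I)$ is at most twice their Kullback–Leibler divergence. Apply it to $\Psi^{-1/2}(x_{t+1}-Mz_t)$ given $z_t$. Since $\mathrm{KL}\le D_2$,
$$\big\|\mathbb E[x_{t+1}x_{t+1}^\top\mid z_t]-Mz_tz_t^\top M^\top-\Psi\big\|\le C\delta\langle z_t\rangle^2,$$
with $C$ independent of $K$. Averaging over $t$ and passing to the limit gives, for small $\delta$,
$$\Sigma=A_K\Sigma A_K^\top+\Psi_\sigma+O(\delta)\succeq A_K\Sigma A_K^\top+\Psi_\sigma/2 .$$
Iterating this inequality shows that $K$ is stable and $\Sigma\succeq\Sigma_K^\circ/2$. Therefore
$$a\ge\tfrac12\operatorname{tr}[\operatorname{diag}(Q,R)S]-1\ge\tfrac14J^\circ(K)-1,$$
which proves the claim.

It follows that $\mathcal S$ lies at distance at least $1/C$ from the complement of $\mathcal K$. By (3.2), $J(K_0)\le a-1$ for small $\bar\delta$. Since $J$ is continuous on $\mathcal K$, the infimum $J^*$ is attained at some $K^*\in\mathcal S$.

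**Step 2.** Equation (3.4) provides a constant $\beta$ such that
$$J(K+\Delta)\le J(K)+\operatorname{tr}[\Delta^\top\nabla J(K)]+\beta\|\Delta\|^2\qquad(K,\,K+\Delta\in\mathcal K). \tag{5.3}$$
We next show that
$$J(K)-J^*\le C\|\nabla J(K)\|^2\qquad(K\in\mathcal K). \tag{5.4}$$
The second trace in (3.4) is at least $\alpha\|\Delta\|^2$, where $\alpha=\lambda_{\min}(R)\lambda_{\min}(\Psi)/2$. Choose $\tau>0$ so that the remainder in (3.4) is at most $\alpha\|\Delta\|^2/2$ in absolute value whenever $\|E_K^\circ\|\le\tau$ and $\bar\delta\le\tau$.

If $\|E_K^\circ\|\le\tau$, take $\Delta=K^*-K$ to obtain
$$J^*-J(K)\ge\operatorname{tr}[\Delta^\top\nabla J(K)]+\tfrac\alpha2\|\Delta\|^2\ge-\|\nabla J(K)\|^2/(2\alpha).$$
If $\|E_K^\circ\|>\tau$, then (3.2) and (3.3) give $\nabla J(K)=2E_K^\circ\Sigma_K+O(\bar\delta)$. Its norm is at least $\tau\lambda_{\min}(\Psi)/2$ for small $\bar\delta$, while $J(K)-J^*\le C$. So (5.4) holds in both cases.

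**Step 3.** Suppose $K=K_j\in\mathcal S$. Write $\|Y\|_\Sigma^2=\operatorname{tr}(Y\Sigma_KY^\top)$, and let
$$\bar E=\tfrac12\nabla J(K)\Sigma_K^{-1},\qquad \hat E=\hat\Theta_j^{22}K-\hat\Theta_j^{21}.$$
By Theorem 4.1 and Lemma 3.1(d),
$$\|\hat E-\bar E\|_\Sigma^2\le C\delta^2\bar\delta^2+C\|\hat\Theta_j-\Theta_K\|^2. \tag{5.5}$$
In particular $\|\hat E\|\le C$, so $K_{j+1}\in\mathcal K$ when $\gamma_0$ is small. We also have
$$\operatorname{tr}[\hat E^\top\nabla J(K)]=\|\bar E\|_\Sigma^2+\|\hat E\|_\Sigma^2-\|\hat E-\bar E\|_\Sigma^2 .$$
For $\gamma\le\lambda_{\min}(\Psi)/(2\beta)$, inequality (5.3) therefore gives
$$J(K_{j+1})\le J(K_j)-\gamma\|\bar E\|_\Sigma^2+\gamma\|\hat E-\bar E\|_\Sigma^2 .$$

By (5.4), $\|\bar E\|_\Sigma^2\ge\lambda[J(K_j)-J^*]$ for a constant $\lambda>0$. Take $\gamma_0\le1/\lambda$. Take $C_1$ large enough that the right side of (5.5) is at most $\lambda\omega$, where $\omega=\epsilon/2+C_1\delta^2\bar\delta^2$. Then
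$$J(K_{j+1})-J^*\le(1-\gamma\lambda)[J(K_j)-J^*]+\gamma\lambda\omega .$$
Decrease $\delta_0$ so that $\omega\le1$. By induction,
$$J(K_j)-J^*\le(1-\gamma\lambda)^j[J(K_0)-J^*]+\omega .$$
This bound implies $J(K_j)\le J(K_0)+1\le a$, so $K_j\in\mathcal S$ and the induction continues. Taking $j=N$ proves (i).

**Step 4.** Fix $K\in\mathcal K$. Let $h(z,z')$ be any entry of $c(z)$, $\phi(z)$, $c(z)\phi(z)$ or $\phi(z)[\phi(z)-\phi(z')]^\top$. Then $|h|\le C(\langle z\rangle+\langle z'\rangle)^4$. Define
$$h_1(z)=\mathbb E[h(z_0,z_1)\mid z_0=z],\qquad \bar h=\mu[h_1],\qquad H=\sum_{t\ge0}(\mathcal P^th_1-\bar h).$$
Lemma 3.1 gives $[H]_4\le C$, and
$$\sum_{t<T}[h(z_t,z_{t+1})-\bar h]=H(z_0)-H(z_T)+\sum_{t<T}\big[h(z_t,z_{t+1})-h_1(z_t)+H(z_{t+1})-\mathcal PH(z_t)\big].$$
The summands on the right are martingale differences. Given $z_0$, each of them and each boundary term has second moment at most $C\langle z_0\rangle^8$, by Lemma 3.1(a). So each empirical average has mean squared error at most $C\langle z_0\rangle^8/T$.

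By Lemma 3.1(d), the LSTD solution is a $C$-Lipschitz function of these averages within distance $1/C$ of their population values. Let $y_j$ be the first state of batch $j$, and let $G_j$ be the event that all earlier critics meet the tolerance in (i). On $G_j$ we have $K_j\in\mathcal S$, so Chebyshev's inequality yields
$$\mathbb P(G_j\setminus G_{j+1})\le\frac{C}{\epsilon T}\,\mathbb E[\langle y_j\rangle^8\mathbf 1_{G_j}].$$
For $T\ge C$, Lemma 3.1(a) gives
$$\mathbb E[\langle y_{j+1}\rangle^8\mathbf 1_{G_{j+1}}]\le\tfrac12\mathbb E[\langle y_j\rangle^8\mathbf 1_{G_j}]+C .$$
These expectations are therefore bounded by $\langle x_0\rangle^8+2C$. Summing the failure probabilities over $j<N$ proves (ii). ∎

### 5.3 Proof of Theorem 4.3

For $K$ near the nominal optimum and $\bar\delta$ small, (5.3) with $\Delta=-J'(K)/(2\beta)$ gives
$$J(K)-J^*\ge J'(K)^2/(4\beta). \tag{5.6}$$
It therefore suffices to compute one derivative in each part.

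**Part (i).** Take $A=B=0$ and $Q=R=\Psi=\sigma=1$. Choose even functions $b,h$, bounded by $1/2$, such that under $N(0,1)$,
$$\mathbb Eh=\mathbb Eb=\mathbb E[bh]=\mathbb E[x^2b]=0,\qquad \kappa_1=\mathbb E[x^2h]>0,\qquad \kappa_2=\mathbb E[b^2]>0 .$$
For instance, let $h=\pm1/2$ according to whether $|x|$ exceeds its median. Then $b$ only has to satisfy three linear constraints. Define
$$\frac{dP(\cdot\mid z)}{dN(0,1)}(x')=1+\delta\operatorname{sgn}(xu)\,b(x')+\delta\,b(x)h(x'),\qquad c=x^2+u^2+\delta_c\,b(x).$$
The density ratio is within $\delta$ of one, so Assumption 2.1 holds.

At $K=0$ the stationary law is $N(0,I_2)$, and
$$\mathcal P(x^2)=1+\delta\kappa_1b(x),\quad \mathcal P(u^2)=1,\quad \mathcal Pb=\delta\kappa_2\operatorname{sgn}(xu),\quad \mathcal P\operatorname{sgn}(xu)=0 .$$
The residual of $\Theta=I$ is $(\delta_c+\kappa_1\delta)b(x)$, which is orthogonal to $\mathcal V$. Hence $\Theta_0=I$ and $E_0=0$, so $K=0$ is a fixed point. By (3.1),
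$$e=(\delta_c+\kappa_1\delta)\,[\,b(x)+\delta\kappa_2\operatorname{sgn}(xu)\,].$$
Since $\psi=-xu$, equation (3.3) gives $J'(0)=-\frac2\pi\kappa_2\,\delta(\delta_c+\kappa_1\delta)$. Now apply (5.6).

**Part (ii).** Take any scalar nominal model with $A,B\ne0$ and $\Psi=1$, and any $\sigma>0$. Let $K^\circ$ be its optimal gain, and put
$$X=X_{K^\circ},\qquad v=\Sigma^\circ_{K^\circ},\qquad \ell=A-BK^\circ=\frac{AR}{R+B^2X}\ne0 .$$
The true system has cost $c^\circ$ and dynamics
$$x_{t+1}=Ax_t+Bu_t+\delta g(x_t)+N(0,1),\qquad g(x)=\sin x-e^{-v/2}x .$$
Since $|g(x)|\le\langle x\rangle$, Assumption 2.1 holds. Define
$$\Gamma(w)=\mathbb E_{x\sim N(0,w)}[xg(x)]=w(e^{-w/2}-e^{-v/2}).$$
Then $\Gamma(v)=0$ and $\Gamma'(v)=-ve^{-v/2}/2$.

Under $\pi_K$, the exploration noise is independent of $x$. The regression therefore returns $\hat B=B$ and, by Lemma 3.1(c),
$$\hat A=A+\delta\,\frac{\mu_K[xg]}{\mu_K[x^2]}=A+\delta\,\frac{\Gamma(\Sigma_K^\circ)}{\Sigma_K^\circ}+O(\delta^2).$$
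The Riccati gain is smooth in $A$, so the next gain is within $C\delta(|K-K^\circ|+\delta)$ of $K^\circ$. Starting anywhere in $\mathcal K$, all iterates from the second on satisfy $K=K^\circ+O(\delta^2)$.

At such a gain, $E_K^\circ=O(\delta^2)$. Using (3.1)–(3.3), Lemma 3.1(c) and (5.2),
$$J'(K)=\mu^\circ[\psi e^\circ]+O(\delta^2)=\mu^\circ[s^\circ(e^\circ-\mathcal P^\circ e^\circ)]+O(\delta^2)=\mu^\circ[s^\circ r^\circ]+O(\delta^2).$$
Up to an additive constant,
$$r^\circ=X_K\big[2\delta(Ax+Bu)g(x)+\delta^2g(x)^2\big].$$
For fixed $f$ we have $\mu_K^\circ[s^\circ f]=\partial_K\mu_K^\circ[f]$. Also $\mu_K^\circ[(Ax+Bu)g]=(A-BK)\Gamma(\Sigma_K^\circ)$, and $\partial_K\Sigma_K^\circ=-2B\ell v/(1-\ell^2)$ at $K^\circ$. Consequently
$$J'(K)=\frac{2XB\ell^2v^2e^{-v/2}}{1-\ell^2}\,\delta+O(\delta^2).$$
The coefficient is nonzero, and (5.6) applies.

**Part (iii).** Take the nominal model of part (i), with $P=P^\circ$ and behavior policy $\pi_1$. The off-policy critic equation requires $c-\vartheta+\mathcal P_Kq-q$ to be orthogonal to $\mathcal V$ in $L^2(\mu_1)$, where $\vartheta$ is a scalar unknown.

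The function $xu\,d\mu_0/d\mu_1=xu\,e^{xu+x^2/2}$ is not in $\mathcal V$. Hence there is an $f$ with $|f|\le1$ that is orthogonal to $\mathcal V$ under $\mu_1$ and has $\mu_0[xuf]\ne0$. Let $c=x^2+u^2+\delta_cf$.

Since $\mathcal P_Kq$ is constant, the off-policy critic returns $\Theta=I$ for every $K$. The actor becomes $K_{j+1}=(1-\gamma)K_j$, which converges to $0$ for $\gamma\in(0,1)$. At that gain $Q_0=c-J(0)$, so $J'(0)=-\delta_c\mu_0[xuf]$. Applying (5.6) finishes the proof. ∎

## 6 Conclusion

The on-policy quadratic critic represents both the value function and the stationary score of an LQR. This removes the first-order effect of misspecification on the gradient and leaves an excess cost of sharp order $\delta^2(\delta+\delta_c)^2$ relative to the best linear policy.

The admissible perturbation size depends on the initial gain, and we make no comparison with nonlinear policies. One direction for further work is to design features for strongly nonlinear systems that approximate the stationary score as well as the value function, as Proposition 3.3 suggests.

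## A Proofs of the Auxiliary Results

### A.1 Proof of Lemma 3.1

*One-step bounds.* Let $w=\Psi^{-1/2}(x'-Mz)$ with $x'\sim P(\cdot\mid z)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,e^{|w|^2/8}\le2^{d/4}e^{\delta^2\langle z\rangle^2/2}.$$
Thus $\mathbb P(|w|^2>4\delta^2\langle z\rangle^2+t)\le2^{d/4}e^{-t/8}$, and so
$$\mathbb E[|w|^{16}]^{1/16}\le2\delta\langle z\rangle+C. \tag{A.1}$$

Let $\nu,\nu^\circ$ be the densities of $P(\cdot\mid z)$ and $P^\circ(\cdot\mid z)$. Since $\int(\sqrt\nu-\sqrt{\nu^\circ})^2\le\mathrm{KL}\le D_2$, their total variation distance is at most $\delta\langle z\rangle$. By Cauchy–Schwarz again,
$$\Big|\int h(\nu-\nu^\circ)\Big|\le\delta\langle z\rangle\Big(2\int h^2(\nu+\nu^\circ)\Big)^{1/2}.$$
Take $h(x')=\mathbb Ef(x',-Kx'+\sigma\eta)$, for which $[h]_p\le C[f]_p$. With (A.1), this proves the first half of (c).

*Part (a).* By compactness, $\|L_K^t\|\le C\varrho_0^t$ on $\mathcal K$ for some $\varrho_0<1$. Put $a_t=\mathbb E[|z_t|^8\mid z_0]^{1/8}$. By (A.1) and Minkowski's inequality,
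$$a_t\le b_t:=C\varrho_0^t|z_0|+C\sum_{i<t}\varrho_0^{t-1-i}(1+\delta a_i).$$
Hence $b_{t+1}\le(\varrho_0+C\delta)b_t+C$, which proves (a) for small $\delta$.

*Part (b).* We follow the argument of Hairer and Mattingly (2011). Let $V=|z|^p$. By (a), there is a constant $D\ge1$ such that $\mathcal P^mV\le V/2+D$ for all large $m$.

Consider $z,y$ with $V(z)+V(y)\le8D$. The nominal $m$-step laws from these points are Gaussian, with a common covariance at least $W_K$ and with means within $C\varrho_0^m$ of each other. Fix $m$ so that their total variation distance is at most $1/4$. By telescoping, each true $m$-step law is within $\sum_{t<m}\delta\,\mathbb E\langle z_t\rangle\le Cm\delta$ of its nominal counterpart. This is at most $1/8$ for small $\delta$. The two true laws are then within total variation distance $1/2$.

Define the metric
$$\mathsf d(z,y)=\mathbf 1_{z\ne y}\Big(2+\frac{V(z)+V(y)}{4D}\Big).$$
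Under a maximal coupling, $m$ steps multiply its expectation by at most $3/4$ when $V(z)+V(y)\le8D$, and by at most $7/8$ otherwise. The associated transport distance is the total variation norm weighted by $1+V/(4D)$.

Thus $\mathcal P^m$ is a contraction in that norm and has a unique invariant law $\mu$, with $\mu[V]\le2D$. The law $\mu\mathcal P$ is also invariant for $\mathcal P^m$, so it equals $\mu$. The contraction gives the geometric bound at multiples of $m$, and (a) extends it to all times.

*Second half of (c).* Let $H=\sum_t((\mathcal P^\circ)^tf-\mu^\circ[f])$. By (b) for the nominal model, $[H]_7\le C[f]_7$. Stationarity of $\mu$ gives
$$\mu[f]-\mu^\circ[f]=\mu[H-\mathcal P^\circ H]=\mu[(\mathcal P-\mathcal P^\circ)H],$$
whose absolute value is at most $C\delta[f]_7\,\mu[\langle z\rangle^8]$.

*Part (d).* By (c), $\|\Sigma_K-\Sigma_K^\circ\|+\|\Xi_K-\Xi_K^\circ\|\le C\delta$, and $\Sigma_K^\circ\succeq\Psi$. Let $\theta=\operatorname{svec}(\Theta)$ and $q(z)=z^\top\Theta z$. In the stationary nominal chain,
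$$\theta^\top\Xi_K^\circ\theta=\tfrac12\mathbb E[(q(z_0)-q(z_1))^2]\ge\tfrac12\mathbb E[\operatorname{Var}(q(z_1)\mid z_0)]\ge\operatorname{tr}[(\Theta W_K)^2]\ge\lambda_{\min}(W_K)^2|\theta|^2 .$$
Both claims follow for small $\delta$. ∎

### A.2 Proof of Proposition 3.2

We may replace $\mathcal K$ by a compact neighborhood consisting of stable gains, so that derivatives are taken at interior points.

Lemma 3.1(b) and (c) give $|J-J^\circ|\le C\bar\delta$. With $q^\circ(z)=z^\top\Theta_K^\circ z$, the nominal Bellman equation gives
$$r^\circ=(c-c^\circ)-(J-J^\circ)+(\mathcal P-\mathcal P^\circ)q^\circ .$$
So $[r^\circ]_3\le C\bar\delta$, and (3.1) with Lemma 3.1(b) yields $[e^\circ]_3\le C\bar\delta$. This proves (3.2).

For measurable $H$ of polynomial growth, write $\bar H(x,m)=\mathbb EH(x,m+\sigma\eta)$. Then
$$\nabla_m\bar H=\sigma^{-1}\mathbb E[\eta H],\qquad \nabla_m^2\bar H=\sigma^{-2}\mathbb E[(\eta\eta^\top-I)H],$$
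and both are bounded by $C[H]_p\langle(x,m)\rangle^p$.

Given $f$ with $[f]_4<\infty$, let $H=\sum_t(\mathcal P_K^tf-\mu_K[f])$. Integrating $f-\mu_K[f]=H-\mathcal P_KH$ against $\mu_{K'}$ gives
$$\mu_{K'}[f]-\mu_K[f]=\mu_{K'}\big[\bar H(x,-K'x)-\bar H(x,-Kx)\big]. \tag{A.2}$$
The first-derivative bound then implies
$$|\mu_{K'}[f]-\mu_K[f]|\le C\|\Delta\|\,[f]_4 . \tag{A.3}$$

Now take $f=c$, so that $H=Q_K=q^\circ+e^\circ+\text{const}$. Taylor expansion in $m$ and (3.2) show that the integrand in (A.2) equals
$$\operatorname{tr}[\Delta^\top G(x)]+x^\top\Delta^\top(R+B^\top X_KB)\Delta x+O(\bar\delta\|\Delta\|^2\langle x\rangle^5),$$
where
$$G(x)=\mathbb E_{u\sim\pi_K(\cdot\mid x)}[\psi_KQ_K]=2E_K^\circ xx^\top+O(\bar\delta\langle x\rangle^4).$$
By (A.3), replacing $\mu_{K'}[G]$ with $\mu_K[G]$ changes the result by $O((\|E_K^\circ\|+\bar\delta)\|\Delta\|^2)$. This proves $\nabla J(K)=\mu_K[\psi_KQ_K]$ and (3.4).

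Finally, integrating over $\eta$ gives $\mu_K[\psi_K]=0$ and $\mu_K[\psi_K\,z^\top\Theta z]=2(\Theta^{22}K-\Theta^{21})\Sigma_K$. This completes the proof of (3.3). ∎

### A.3 Proof of Proposition 3.3

For $|f|\le1$ we have
$$\mu[f\,(\mathcal P^*)^t\psi]=\mu[\psi(\mathcal P^tf-\mu[f])]=O(\varrho^t).$$
So $(\mathcal P^*)^t\psi$ decays geometrically in $L^1(\mu)$. It is bounded in $L^4(\mu)$ by Jensen's inequality, and therefore decays geometrically in $L^2(\mu)$ by interpolation.

Thus $s$ is well defined, $\mu[s]=0$, and $s-\mathcal P^*s=\psi$. Equivalently, $\mu[\psi f]=\mu[s(f-\mathcal Pf)]$ for all $f\in L^2(\mu)$. Taking $f=Q_K$ gives $\nabla J=\mu[sc]$. Taking $f=e$ and using (3.3) and (3.6) gives the bias formula, which proves sufficiency.

For necessity, (3.5) shows that $2E_K\Sigma_K$ is a linear function of $\mu[c(\phi-\mu[\phi])]$. It therefore equals $\mu[\tilde sc]$ for some $\tilde s$ that has entries in $\mathcal V$ and does not depend on $c$. If $\mu[\tilde sc]=\mu[sc]$ for all bounded $c$, then $s=\tilde s$. ∎
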